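# Optimality of Gaussian Cooperative Jamming Above a Power Threshold in Non-Adaptive Two-Way Wire-Tap Channels with an Arbitrarily Strong Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exact converses for the Gaussian two-way wire-tap channel with non-adaptive encoders. They allow the eavesdropper to be stronger than both users, or even noiseless. For all channel gains, whenever the largest secret rate available to one user exceeds one bit, it is achieved by a Gaussian wire-tap code while the other user jams with white Gaussian noise at full power. We also determine the secrecy sum capacity for every pair of unequal eavesdropper gains, above explicit power thresholds. Finally, we prove the sharp inequality $I(X;X+N)\le I(X;X+J)+\mathbb E\|J\|^2/(2e)$, in nats, for independent $X$, $J$ and standard Gaussian $N$. The same argument gives a user's secrecy capacity against a noiseless eavesdropper at every jamming power, in the limit of large transmit power. Exact results at all finite powers, and the full rate region, are not obtained.

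## I. Introduction

The study of secrecy by information measures goes back to Shannon [1]. Wyner [2] showed that channel noise can take the place of a key. His result was carried over to Gaussian channels in [3] and to non-degraded channels in [4]. On a Gaussian link, an eavesdropper with the better channel reduces the secrecy capacity to zero.

Tekin and Yener [5], [6] observed that two-way transmission removes this obstacle. A user can cancel its own signal, whereas the eavesdropper cannot. In their *cooperative jamming* scheme, one user sends a wire-tap code and the other sends white Gaussian noise. They optimized the powers within this scheme, but gave no converse. Channel prefixing and key exchange were added in [7], and strong secrecy was treated in [8].

He and Yener [9] derived outer bounds. When the sender ignores its received signal and the eavesdropper hears the sender no better than the intended receiver does, these bounds are within half a bit of the jamming rate. They also showed that using the received signals can give an unbounded gain, so the adaptive and non-adaptive problems are different. Hayashi and Chen [10] used the entropy power inequality to find the non-adaptive sum capacity of a special class of Gaussian channels. They point out a basic difficulty: the usual single-letter argument does not preserve the independence of the inputs. We know of no exact converse at finite powers for an eavesdropper stronger than both users. Gaussian optimality cannot be taken for granted here, since structured jamming is far better than Gaussian jamming when the jammer is a separate helper [11].

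In this paper, we work in the non-adaptive model of [5] and prove the following.

1. For all gains, Gaussian cooperative jamming achieves a user's secrecy capacity whenever that capacity exceeds one bit.
2. For all unequal gains and powers above explicit thresholds, one of the two schemes of [5] achieves the secrecy sum capacity.
3. At large transmit power, the jamming level above which constant-power Gaussian jamming is optimal for all gains is exactly $e$, in the normalization of Section II.

Our converses replace the eavesdropper by auxiliary ones, each of which hears less of the actual jamming signal and more Gaussian noise. Changing the eavesdropper at the price of a conditional mutual information is an idea of Gohari and Anantharam [12]; see also the auxiliary receivers of Gohari and Nair [13]. Tan and Jafar [14] recently used a long path of auxiliary observations for the interference channel. Here the steps are chosen so that each is lossless for Gaussian inputs, and so that for other inputs the unknown terms of different steps cancel.

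## II. System Model and Problem Statement

We use the standard form of [5]. After each user subtracts its own signal, the outputs over $n$ channel uses are
$$Y_1=X_2+N_1,\qquad Y_2=X_1+N_2,\qquad Z=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_W,$$
with $h_1,h_2>0$. The noises are independent, white and Gaussian. Both $N_1$ and $N_2$ have unit variance, and $N_W$ has variance $\nu\in\{0,1\}$. The channel of [5] has $\nu=1$, and $\nu=0$ describes a noiseless eavesdropper.

User $k$ has a uniform message $W_k$ and private randomness, all mutually independent. It forms $X_k\in\mathbb R^n$ from its own message and randomness alone, subject to $\mathbb E\|X_k\|^2\le nP_k$, where $P_k>0$. Thus **the encoders do not use the received signals**. User $k$ decodes the other message from $(W_k,X_k,Y_k)$.

**Definition 1.** A pair $(R_1,R_2)$ is *achievable* if there are codes with these limiting rates for which the error probability and $\frac1nI(W_1,W_2;Z)$ tend to zero. We write $C_1$ for the supremum of $R_1$, and $C_\Sigma$ for the supremum of $R_1+R_2$, over achievable pairs.

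A converse under this definition also holds under strong secrecy and under per-codeword power constraints. Rates are in nats unless bits are named. Let
$$g(x)=\tfrac12\ln(1+x),\qquad Q=\frac{\nu+h_2P_2}{h_1},\qquad R_J=g(P_1)-g(P_1/Q).$$
The eavesdropper effectively observes $X_1+J$, where
$$J=(\sqrt{h_2}X_2+N_W)/\sqrt{h_1}$$
has power at most $Q$. When $X_2$ is white Gaussian noise, user 1 faces the wire-tap channel of [3], so $C_1\ge R_J$. This is the cooperative jamming rate of [5]. We ask whether any other code and jamming signal can do better.

## III. Secrecy Capacity with Cooperative Jamming

Define
$$\varphi(x)=\ln(1+x)-\frac{x}{1+x},\qquad f(x)=\frac{\varphi(x)}x .$$
Call a pair of positive numbers $(\eta_1,\eta_2)$ *admissible* if $f(\eta_i)\ge f(\eta_1+\eta_2)$ for $i=1,2$. Appendix I shows that $\eta_1,\eta_2\ge1$ and $\eta_1+\eta_2\ge5$ suffice.

**Theorem 1.** *For any gains, if $Q\ge4$ and $(P_1,Q/2-1)$ is admissible, then*
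$$C_1=g(P_1)-g\!\left(\frac{h_1P_1}{\nu+h_2P_2}\right)=R_J .$$
*In particular, $C_1=R_J$ under any one of the following conditions:*

- *$P_1\ge1$, $Q\ge4$ and $2P_1+Q\ge12$;*
- *$R_J$ is at least one bit;*
- *$C_1$ is more than one bit.*

*Proof:* See Appendix II.

In this range, no gain is possible from lattice alignment, non-Gaussian jamming, channel prefixing or power control. The one-bit criterion does not depend on the strength of the eavesdropper. The corresponding result for user 2 follows by exchanging indices.

## IV. Secrecy Sum Capacity

Now both users may send secret messages. Label them so that $h_1\le h_2$.

**Theorem 2.**

*(a) If $\nu<h_1<h_2$, $\;P_1,P_2\ge5/2$, and*
$$P_2\ge\frac{\sqrt{h_1}}{\sqrt{h_2}-\sqrt{h_1}},$$
*then $C_\Sigma=R_J$.*

*(b) If $\nu=1$, $\;h_1\le1\le h_2$, and $P_1,P_2\ge5/2$, then $C_\Sigma=R_J$.*

*(c) If $\nu=1$, $\;h_2\le1$, and $h_1P_1,h_2P_2\ge5/2$, then*
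$$C_\Sigma=g(P_1)+g(P_2)-g(h_1P_1+h_2P_2).$$

*Proof:* See Appendix II.

Part (a) is the main case, since there neither user has any secrecy without the other's help. The sum capacity is attained when the user who is more exposed to the eavesdropper sends only noise.

The theorem omits $h_1=h_2>\nu$. In that case, adding noise to $Z$ and rescaling gives the channel with $h_1=h_2=\nu=1$, and can only enlarge the secrecy region. For $P_1,P_2\ge5/2$, part (b) therefore yields
$$R_J\le C_\Sigma\le g(P_1)-g\!\left(\frac{P_1}{1+P_2}\right)\le R_J+g(1/P_2).$$

## V. The Jamming Threshold

Some lower limit on $Q$ is needed in Theorem 1, because a weak jammer does better by working in bursts. We now find this limit at large transmit power. Let
$$\psi(Q)=\begin{cases}Q/(2e),&0<Q\le e,\\ \tfrac12\ln Q,&Q\ge e.\end{cases}$$

**Theorem 3.** *Let $X,J\in\mathbb R^n$ have finite second moments, with $\mathbb E\|J\|^2\le nQ$. Let $N$ be standard Gaussian, and let $(U,X)$, $J$, $N$ be independent. Then*
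$$I(U;X+N)\le I(U;X+J)+n\psi(Q).\tag{1}$$
*Consequently $C_1\le\psi(Q)$ for all gains and powers. If $\nu=0$, then for every $P_2>0$,*
$$\lim_{P_1\to\infty}C_1=\psi(h_2P_2/h_1).$$

*Proof:* See Appendix III.

Since $\psi(Q)\le Q/(2e)$, the choice $U=X$ gives the inequality in the abstract. Its constant is approached by Gaussian $J$ of variance $e$ and Gaussian $X$ of large variance.

**Theorem 4.** *For every $Q_0>e$ there is a $P^*$, depending only on $Q_0$, such that $C_1=R_J$ whenever $Q\ge Q_0$ and $P_1\ge P^*$.*

*The constant $e$ cannot be lowered. For each fixed $Q<e$, we have $C_1>\max\{R_J,0\}$ if $\nu=0$ and $P_1$ is large, and also if $\nu=1$ and both $P_1$ and $h_1$ are large.*

*Proof:* See Appendix IV.

## VI. Numerical Results and Conclusions

Take $\nu=1$, $P_1=P_2=2$ and $h_2=4.2$, as in the jamming example of [5], and let $h_1=1.5$. Then $Q\approx6.27$. The three values of $f$ in the admissibility test are about $0.216$, $0.216$ and $0.201$, so Theorem 1 gives $C_1\approx0.593$ bit. Without jamming the secrecy capacity is zero.

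For $\nu=1$, $h_1=4$, $h_2=16$ and $P_1=P_2=10$, Theorems 1 and 2 give $C_1=C_\Sigma\approx1.570$ bits. Each link has capacity $1.730$ bits without a secrecy constraint.

Against a noiseless eavesdropper with $h_1=h_2$, Theorem 3 shows that each secret bit of user 1 costs user 2 at least $2e\ln2\approx3.77$ units of energy. This cost is approached when $P_2\le e$ and $P_1\to\infty$.

In conclusion, for non-adaptive encoders and above the stated thresholds, white Gaussian noise is an exactly optimal jamming signal however strong the eavesdropper is. We have not determined the capacity at the remaining finite powers, the exact sum capacity for $h_1=h_2>\nu$, or the full rate region.

## Appendix I: Preliminaries

### A. Reduction to an entropy problem

The pair $(W_2,X_2)$ is independent of $(W_1,Y_2)$, and symmetrically. Fano's inequality and secrecy therefore give
$$nR_1\le I(W_1;Y_2)-I(W_1;Z)+o(n),\tag{2}$$
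$$n(R_1+R_2)\le I(W_1;Y_2)+I(W_2;Y_1)-I(W_1,W_2;Z)+o(n).\tag{3}$$

We may assume that $\mathbb EX_k=0$ and $\mathbb E\|X_k\|^2=nP_k$. As in [14], subtract the means, and append one channel use in which each user spends its remaining energy on an independent random sign. This leaves the mutual informations in (2) and (3) unchanged.

Below, $N_t$ denotes white Gaussian noise of variance $t$, and $N$ denotes such noise of variance one. The *power* of a vector $T$ is $\mathbb E\|T\|^2/n$.

Let $T,T'$ be scalar linear combinations of independent centered inputs and Gaussian noises. A star indicates that the inputs have been replaced by white Gaussian vectors of the same powers. Define the *deficits*
$$D(T)=h(T^*)-h(T),\qquad D(T|T')=h(T^*|T'^*)-h(T|T').$$
Both are nonnegative. For the first, this is the Gaussian maximum entropy bound. For the second, apply that bound to $h(T|T')\le h(T-\alpha T')$, where $\alpha$ is the linear regression coefficient.

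### B. Admissible pairs

We have $\varphi'(x)=x/(1+x)^2$, which increases on $(0,1)$ and then decreases. The function $x^2f'(x)=x\varphi'(x)-\varphi(x)$ starts at zero and has derivative $x\varphi''(x)$. Also $f(x)\to0$ as $x\to\infty$. Hence $f$ first increases and then decreases.

If $\eta_1,\eta_2\ge x_0>0$, it follows that $f(\eta_i)\ge\min\{f(x_0),f(\eta_1+\eta_2)\}$. So every such pair with a sufficiently large sum is admissible. For $x_0=1$, a sum of at least $5$ suffices, because $f(1)>0.193>f(5)$.

### C. An inequality for two signals sharing one noise

**Lemma 1.** *Let $A_1,A_2$ be independent centered vectors whose powers $(\eta_1,\eta_2)$ are admissible. Then*
$$D(A_1+A_2+N)\le D(A_1+N)+D(A_2+N).$$
*Equivalently,*
$$I(A_1;A_1+N)-I(A_1;A_1+A_2+N)\le n\left[g(\eta_1)-g\!\left(\tfrac{\eta_1}{1+\eta_2}\right)\right].\tag{4}$$

The entropy power inequality, applied to the two noisy signals, would put two independent noises in the sum. Courtade's inequality [17] has a single noise but bounds the entropy of the sum from the other side. We follow the Stam–Blachman method [15], with an orthogonal decomposition in the spirit of [16].

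*Proof:* Put $\eta=\eta_1+\eta_2$ and $\mu_i=\eta_i/\eta$. Let
$$H(t)=D(A_1+A_2+N_t),\qquad H_i(t)=D(A_i+N_t).$$
These lie between $0$ and $ng(\eta/t)$, so they vanish as $t\to\infty$.

*Step 1: a Fisher information inequality.* Fix $t$, and take $t_i\in[\mu_it,t]$. For each $i$, write $N_t$ as the sum of a Gaussian vector $N^{(i)}$ of variance $t_i$ and an independent remainder. Set
$$T=A_1+A_2+N_t,\quad T_i=A_i+N^{(i)},\quad w=\eta+t,\quad u_i=\eta_i+t_i .$$
Let $\rho,\rho_i$ be the scores (gradients of the log densities) of $T,T_i$, and define
$$r=\rho(T)+T/w,\qquad r_i=\rho_i(T_i)+T_i/u_i .$$
De Bruijn's identity [19] states that $\frac{d}{dt}h(T)=\frac12\mathbb E\|\rho(T)\|^2$. Together with $\mathbb E[T\cdot\rho(T)]=-n$, it gives
$$-2H'(t)=\mathbb E\|r\|^2,\qquad -2H_i'(t_i)=\mathbb E\|r_i\|^2 .\tag{5}$$

We use the standard identities
$$\mathbb E[\rho_i(T_i)|T]=\rho(T),\qquad \mathbb E[N^{(i)}|T]=-t_i\rho(T),\qquad \mathbb E[N_t|T]=-t\rho(T).$$
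They give $u_i\mathbb E[r_i|T]=\eta_i\rho(T)+\mathbb E[A_i|T]$. Summing over $i$,
$$wr=u_1\mathbb E[r_1|T]+u_2\mathbb E[r_2|T].\tag{6}$$

Write $\mathbb E[r_i|A_1,A_2,N_t]=a_i+b_i$, where $a_i=\mathbb E[r_i|A_i]$. The vectors $a_1,a_2$ are independent and centered, and $\mathbb E[b_i|A_1,A_2]=0$.

The vectors $N^{(i)}$ and $N_t$ have correlation coefficient $\sqrt{t_i/t}$. Conditional expectation given $N_t$ thus multiplies the degree-$j$ Hermite component of a function of $N^{(i)}$ by $(t_i/t)^{j/2}$. Applying this for each value of $A_i$ gives
$$\mathbb E\|b_i\|^2\le\frac{t_i}t\left(\mathbb E\|r_i\|^2-\mathbb E\|a_i\|^2\right).$$
Now use (6), Jensen's inequality, orthogonality, and $\|x+y\|^2\le\|x\|^2/\mu_1+\|y\|^2/\mu_2$:
$$w^2\,\mathbb E\|r\|^2\le\sum_iu_i^2\left(\mathbb E\|a_i\|^2+\frac{\mathbb E\|b_i\|^2}{\mu_i}\right)\le\sum_i\frac{t_iu_i^2}{\mu_it}\,\mathbb E\|r_i\|^2 .\tag{7}$$
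The last step uses $t_i\ge\mu_it$.

*Step 2: integration.* For $t\ge1$, define the locally Lipschitz function $t_i(t)$ by
$$\varphi(\eta_i/t_i)=\max\{\varphi(\eta_i/t),\ \mu_i\varphi(\eta/t)\}.$$
The right side lies between $\varphi(\eta_i/t)$ and $\varphi(\eta/t)$, so $\mu_it\le t_i\le t$. Admissibility gives $t_i(1)=1$.

Let $E_i(x)=\varphi(\mu_ix)-\mu_i\varphi(x)$. Then $E_i(0)=0$, and $E_i'(x)$ has the sign of $\mu_ix^2-1$. So the positive part $E_i^+$ is nondecreasing. Since
$$\varphi(\eta_i/t_i)=\mu_i\varphi(\eta/t)+E_i^+(\eta/t),\qquad -\frac{d}{d\tau}\varphi(s/\tau)=\frac{s^2}{\tau(s+\tau)^2},$$
we obtain, almost everywhere,
$$\frac{\eta_i^2\,t_i'}{t_iu_i^2}\ge\frac{\mu_i\eta^2}{tw^2},\qquad\text{that is,}\qquad t_i'\ge\frac{t_iu_i^2}{\mu_itw^2}.$$
By (5) and (7), $-H'(t)\le-\sum_i\frac{d}{dt}H_i(t_i(t))$. Integrating from $1$ to $\infty$ proves the lemma. ∎

### D. Removing the message variable

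Suppose $M=X+N+A$, where $(U,X)$, $N$, $A$ are independent. Data processing gives $I(X;M|U)\le I(X;X+N|U)$. By the chain rule,
$$I(U;X+N)-I(U;M)\le I(X;X+N)-I(X;M).\tag{8}$$

## Appendix II: Proofs of Theorems 1 and 2

### A. Changing the eavesdropper

Consider an observation
$$M=X+\sigma V+N_t,\qquad\sigma>0,\ t\ge0,$$
where $(U,X)$, $V$, $N_t$ are independent. A *step of size* $c>0$ is defined as follows. Put $\theta=1/(1+c)$, let $G$ be fresh white Gaussian noise of variance $\theta(1-\theta)\sigma^2$, and set
$$F=(1-\theta)\sigma V-G,\qquad M'=M-F .$$
Then $M'$ has the same form as $M$, with
$$\sigma'=\frac{\sigma}{1+c},\qquad t'=t+\frac{c\,\sigma^2}{(1+c)^2}.\tag{9}$$
Up to a scale factor, $F$ equals $\sqrt c\,V$ plus fresh standard Gaussian noise.

**Lemma 2.** *Every step satisfies*
$$I(U;M')\le I(U;M)+h(F|M)-h(F|\sigma V+N_t).\tag{10}$$
*If $t=0$, this holds even when $U$ depends on $V$. If $X,V$ are centered, with powers $P$ and $1$, the difference of entropies in (10) equals*
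$$n\left[g\!\left(\tfrac{P}{\sigma'^2+t'}\right)-g\!\left(\tfrac{P}{\sigma^2+t}\right)\right]+D(F|\sigma V+N_t)-D(F|M).\tag{11}$$

*Proof:* Since $M'$ is a function of $(M,F)$,
$$I(U;M')\le I(U;M)+I(U;F|M)\le I(U;M)+h(F|M)-h(F|M,U,X).$$
By independence, the last entropy is $h(F|\sigma V+N_t)$. If $t=0$, then $(M,X)$ determines $V$, so this entropy is $h(G)=h(F|V)$ whatever the relation between $U$ and $V$.

For Gaussian inputs, the variance of $G$ makes $F^*$ uncorrelated with $M'^*$. Hence $F^*$ is independent of $(X^*,M'^*)$, and the difference of entropies is
$$I(X^*;F^*|M^*)=I(X^*;M'^*)-I(X^*;M^*).$$
This is the first term of (11). The other two terms follow from the definition of $D$. ∎

Apply one step to $M=Z/\sqrt{h_1}$, with $X=X_1$, $V=J/\sqrt Q$, $\sigma^2=Q$ and $t=0$. The result is $M'=X_1+\theta J+G$, and $\sigma'^2+t'=\theta Q$. Since $D(F|V)=0$ and $D(F|M)\ge0$,
$$I(U;M')-I(U;Z)\le n\left[g\!\left(\tfrac{P_1}{\theta Q}\right)-g\!\left(\tfrac{P_1}{Q}\right)\right].\tag{12}$$
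This holds both for $U=W_1$ and for $U=(W_1,W_2)$.

### B. Proof of Theorem 1

Take $\theta=1/2$. Then $G$ has variance $Q/4\ge1$, so $M'=X_1+N+A$ with $A$ independent, centered, and of power $Q/2-1$. By (8) and (4),
$$I(W_1;Y_2)-I(W_1;M')\le n\left[g(P_1)-g(2P_1/Q)\right].$$
Adding (12) and using (2) gives $C_1\le R_J$. The reverse inequality was noted in Section II.

The first listed condition implies admissibility by Appendix I-B.

Next, $R_J\ge\ln2$ is equivalent to $3/P_1+4/Q\le1$. This forces $P_1>3$, $Q>4$ and $(P_1-3)(Q-4)\ge12$. Hence $2P_1+Q\ge10+2\sqrt{24}>12$, and the first condition holds.

Finally, suppose $R_J<\ln2$. Increase both powers until $R_J=\ln2$. Since $C_1$ is nondecreasing in the powers, the original channel has $C_1\le\ln2$. So the third condition implies the second. ∎

### C. Proof of Theorem 2

The rate pair $(R_J,0)$ is achievable in cases (a) and (b). For the converse, consider any observation
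$$M'=X_1+\beta X_2+N_t,\qquad 1\le t\le\beta^2 .\tag{13}$$
The chain rule gives
$$I(W_1,W_2;M')=I(X_1;M')+I(W_2;M'|X_1)-I(X_1;M'|W_1,W_2).$$
Since $\beta^2/t\ge1$, we have $I(W_2;M'|X_1)\ge I(W_2;Y_1)$. Since $t\ge1$,
$$I(X_1;M'|W_1,W_2)\le I(X_1;M',X_2|W_1,W_2)\le I(X_1;Y_2|W_1).$$
Therefore
$$I(W_1;Y_2)+I(W_2;Y_1)-I(W_1,W_2;M')\le I(X_1;Y_2)-I(X_1;M').$$
Write $M'=X_1+N+A$, where $A$ has power $\beta^2P_2+t-1\ge P_2$. As $P_1,P_2\ge5/2$, inequality (4) applies, and
$$I(W_1;Y_2)+I(W_2;Y_1)-I(W_1,W_2;M')\le n\left[g(P_1)-g\!\left(\tfrac{P_1}{\beta^2P_2+t}\right)\right].\tag{14}$$

*(a)* Let $\theta_0=\sqrt{h_1/h_2}$. The observation $M'$ in (12) equals $X_1+\beta X_2+N_t$, with
$$\beta=\theta/\theta_0,\qquad t=t(\theta)=\theta^2\nu/h_1+\theta(1-\theta)Q,\qquad \beta^2P_2+t=\theta Q .$$
The hypothesis on $P_2$ gives $t(\theta_0)\ge(1-\theta_0)P_2/\theta_0\ge1$, while $t(1)=\nu/h_1<1$. So some $\theta\in[\theta_0,1)$ has $t(\theta)=1$, and this choice satisfies (13). Adding (12) and (14) and using (3) gives $C_\Sigma\le R_J$.

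*(b)* Here $M'=Z/\sqrt{h_1}$ itself satisfies (13), with $\beta^2P_2+t=Q$. Apply (14) and (3).

*(c)* The inputs are independent given the messages, and $h_1,h_2\le1$. Hence
$$I(X_1,X_2;Z|W_1,W_2)\le I(X_1;Z|X_2,W_1)+I(X_2;Z|X_1,W_2)\le I(X_1;Y_2|W_1)+I(X_2;Y_1|W_2).$$
The information terms in (3) are therefore at most $I(X_1;Y_2)+I(X_2;Y_1)-I(X_1,X_2;Z)$. This equals $n$ times the claimed rate, plus $D(Z)-D(Y_1)-D(Y_2)$. By (5), deficits do not increase when noise is added, so Lemma 1 gives
$$D(Z)\le D(\sqrt{h_1}X_1+N)+D(\sqrt{h_2}X_2+N)\le D(Y_2)+D(Y_1).$$
The claimed sum rate is achieved by the Gaussian scheme of [5], [6]; see also [10]. ∎

## Appendix III: Proof of Theorem 3

Starting from $t=0$, a single step creates Gaussian noise of variance at most $\sigma^2/4$. The following sequence of steps brings this arbitrarily close to $\sigma^2/e$.

### A. The sequence of steps

Fix $\delta>0$. Start from $M_0=X+\sigma_0V$, and take a step of size $c_0=1+\delta$. For $k\ge1$, let $M_k$ be the observation after $k$ steps, with parameters $\sigma_k,t_k$, and put $\gamma_k=\sigma_k^2/t_k$.

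We keep a list $\mathcal L_k$ of positive numbers, with repetitions allowed, starting with $\mathcal L_1=\{c_0,\gamma_1\}$. At stage $k\ge1$:

1. Remove a largest entry $s_k$ from $\mathcal L_k$.
2. Take a step of size $c_k=s_k-\gamma_k$.
3. Insert $c_k$ and $\gamma_{k+1}$ to form $\mathcal L_{k+1}$.

**Lemma 3.** *All step sizes satisfy $c_k\ge\delta$. For sufficiently large $K$,*
$$\sum_{x\in\mathcal L_K}x\le1+2\delta,\qquad e^{-1-2\delta}\le\frac{t_K}{\sigma_0^2}\le e^{-1}.$$

*Proof:* Let $m(x)=x/(1+x)$. We show by induction that
$$\sum_{x\in\mathcal L_k}m(x)=1,\qquad\sum_{x\in\mathcal L_k}x=1+\delta+\gamma_k,\qquad t_k\prod_{x\in\mathcal L_k}(1+x)=\sigma_0^2 .\tag{15}$$
For $k=1$, these follow from $\gamma_1=1/c_0$ and $t_1=\sigma_0^2c_0/(1+c_0)^2$.

Assume (15) at stage $k$. Since $x\,m(x)=x-m(x)$,
$$\sum_{x\in\mathcal L_k}m(x)\,x=\gamma_k+\delta .$$
The weights $m(x)$ sum to one, so the largest entry is at least $\gamma_k+\delta$. Thus $c_k\ge\delta$.

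Drop the index $k$, and put $B=(1+c)^2+c\gamma$. By (9), $\gamma'=\gamma/B$ and $t'=tB/(1+c)^2$. Since $s=\gamma+c$, we have $B+\gamma=(1+c)(1+s)$. Hence
$$m(\gamma')+m(c)=m(s),\qquad \gamma'+c-s=\gamma'-\gamma,\qquad t'(1+\gamma')(1+c)=t(1+s).$$
These three identities give (15) at stage $k+1$.

Now $\gamma_{k+1}\le\gamma_k/(1+\delta)^2$, so $\gamma_K\le\delta$ for large $K$. The conclusions follow from (15) and $m(x)\le\ln(1+x)\le x$. ∎

### B. Proof of (1)

Choose $\sigma_0^2=e^{2\delta}\max\{Q,e\}$ and $V=J/\sigma_0$. Then $M_0=X+J$, and $t_K\ge1$ by Lemma 3. Define
$$\iota(s)=I(V;\sqrt s\,V+N),\qquad\text{so that}\qquad \iota(s)\le\frac{nsQ}{2\sigma_0^2}.$$

In (10), use $h(F|M)\le h(F)$. A step then increases the information about $U$ by at most $I(F;\sigma V+N_t)$. For the first step this equals $\iota(c_0)$. In a later step, $F$ and $\sigma_kV+N_{t_k}$ are conditionally independent Gaussian observations of $V$, with signal-to-noise ratios $c_k$ and $\gamma_k$. Together they are equivalent to one observation with ratio $s_k=c_k+\gamma_k$. Hence
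$$I(U;M_{k+1})\le I(U;M_k)+\iota(c_k)+\iota(\gamma_k)-\iota(s_k),\qquad k\ge1.\tag{16}$$

At the end of the sequence,
$$I(U;X+N_{t_K})=I(U;M_K,V)\le I(U;M_K)+I(V;U,X,M_K)=I(U;M_K)+\iota(\gamma_K).$$
Also, (8) and $h(X+N)\le h(X+N_{t_K})$ give
$$I(U;X+N)\le I(U;X+N_{t_K})+\tfrac n2\ln t_K .$$

Add all these inequalities. Each entry ever placed in the list contributes its value of $\iota$ once with a plus sign. Each removed entry contributes it once with a minus sign. Only the final list remains:
$$I(U;X+N)\le I(U;X+J)+\tfrac n2\ln t_K+\sum_{x\in\mathcal L_K}\iota(x).$$
By Lemma 3, the last two terms total at most
$$\frac n2\left[\ln\frac{\sigma_0^2}{e}+\frac{(1+2\delta)Q}{\sigma_0^2}\right].$$
This tends to $n\psi(Q)$ as $\delta\to0$, proving (1). With (2), we get $C_1\le\psi(Q)$.

### C. Achievability

Let both users be active for a fraction $\tau=\min\{1,Q/e\}$ of the time, with powers $P_k/\tau$, and use Gaussian jamming. This gives
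$$C_1\ge\tau\left[g(P_1/\tau)-g\!\left(\frac{P_1}{Q-(1-\tau)\nu/h_1}\right)\right].\tag{17}$$
For $\nu=0$, the right side tends to $\frac\tau2\ln(Q/\tau)=\psi(Q)$ as $P_1\to\infty$. ∎

## Appendix IV: Proof of Theorem 4

For fixed $Q<e$, the right side of (17) tends to $Q/(2e)$ in both limits named in the theorem. Since
$$\frac{Q}{2e}>\max\{\tfrac12\ln Q,0\}\ge\max\{R_J,0\},$$
the second assertion follows.

For the first assertion, Theorem 1 covers $Q\ge4$, $P_1\ge4$. So assume $Q_0\le Q\le4$. Take $U=W_1$, $X=X_1$, $\sigma_0^2=Q$ and $V=J/\sqrt Q$, and put
$$d(s)=ng(s)-\iota(s)\ge0,\qquad\lambda=(1+4/P_1)^{-2}.$$
For $c>0$, define $\tilde c$ by $m(\tilde c)=\lambda\,m(c)$.

**Lemma 4.** *Any step of size $c$ with $\sigma^2\le4$ satisfies $D(F|M)\ge d(\tilde c)$.*

*Proof:* Let $F_s=\sqrt s\,V+N$ with fresh noise, and let $\kappa=1+\sigma^2/(P_1+t)$. The linear estimate
$$\hat V=\frac{\sqrt s\,F_s+\sigma M/(P_1+t)}{\kappa+s}$$
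has $\mathbb E\|V-\hat V\|^2=n/(\kappa+s)$, as it does for Gaussian inputs. The I-MMSE identity [18], applied conditionally on $M$, states that
$$\frac{d}{ds}I(V;F_s|M)=\tfrac12\mathbb E\big\|V-\mathbb E[V|M,F_s]\big\|^2 .$$
By orthogonality, and then Jensen's inequality,
$$2D(F|M)=\int_0^c\mathbb E\big\|\mathbb E[V-\hat V|M,F_s]\big\|^2ds\ \ge\int_0^c\mathbb E\big\|\mathbb E[V-\hat V|F_s]\big\|^2ds .$$
Since $X$ is centered and independent of $F_s$, we have $\mathbb E[M|F_s]=\sigma\,\mathbb E[V|F_s]$. Thus
$$\mathbb E[V-\hat V|F_s]=\frac{1+s}{\kappa+s}\left(\mathbb E[V|F_s]-\frac{\sqrt s\,F_s}{1+s}\right).$$
By the unconditional I-MMSE identity, the vector in parentheses has mean square $2d'(s)$. The factor in front is at least $1/\kappa\ge\sqrt\lambda$. Therefore $D(F|M)\ge\lambda\,d(c)$.

Finally, let $T=F_c/\sqrt{1+c}$, so that $D(T)=d(c)$. The entropy power inequality in Lieb's form [19] states, for independent $T$ and $N$, that
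$$h(\sqrt\lambda\,T+\sqrt{1-\lambda}\,N)\ge\lambda h(T)+(1-\lambda)h(N).$$
The vector on the left has unit power and deficit $d(\tilde c)$. Hence $d(\tilde c)\le\lambda\,d(c)$. ∎

Fix $\delta>0$ with $Q_0e^{-1-2\delta}>1$, and fix $K$ as in Lemma 3. Record which entry is removed at each stage. Now rerun the construction with the same pattern of removals, but place $\tilde c_k$ in the list instead of $c_k$, for every $k\ge0$.

The finitely many resulting numbers $c_k$, $\gamma_k$ and $t_k/Q$ depend only on $\lambda$. They are continuous near $\lambda=1$, where the construction is the original one. So there is an $\varepsilon>0$, depending only on $Q_0$, such that for all large $P_1$ every $c_k$ is positive and $t_K\ge1+\varepsilon$.

In (11), the term $D(F|\sigma V+N_t)$ is zero for the first step. For step $k\ge1$ it equals $d(s_k)-d(\gamma_k)$, because $h(F|\sigma_kV+N_{t_k})=h(G)+\iota(s_k)-\iota(\gamma_k)$. Write $Q_K=\sigma_K^2+t_K$. Summing (10) and (11) over the steps, and using Lemma 4,
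$$I(U;M_K)-I(U;Z)\le n\left[g\!\left(\tfrac{P_1}{Q_K}\right)-g\!\left(\tfrac{P_1}{Q}\right)\right]+\sum_{k=1}^{K-1}\big[d(s_k)-d(\gamma_k)\big]-\sum_{k=0}^{K-1}d(\tilde c_k).$$
The $s_k$ are distinct list entries drawn from $\gamma_1,\dots,\gamma_{K-1}$ and $\tilde c_0,\dots,\tilde c_{K-1}$. Since $d\ge0$, the two sums together contribute at most zero.

It remains to compare $M_K$ with $Y_2$. We have $M_K=X_1+N+A$, where $A$ has power $Q_K-1\ge\varepsilon$. By Appendix I-B, the pair $(P_1,Q_K-1)$ is admissible once $P_1$ exceeds a bound depending only on $\varepsilon$. Then (8) and (4) give
$$I(U;Y_2)-I(U;M_K)\le n\left[g(P_1)-g(P_1/Q_K)\right].$$
Adding the last two displays and using (2) yields $C_1\le R_J$. ∎
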